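# Chaining Mutual Information along Reversible Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chained mutual information bound of Asadi, Abbe and Verdú has one term for each scale of the hypothesis set. We show that the scales can be added in squares. Let a reversible Markov process $W_t$ of energy $\mathcal E$ start at the output of an algorithm trained on $S$. Under the same subgaussian assumption, we bound the generalization error by $\sqrt{2\mathcal E\int_0^\infty I(W_t;S)\,dt}$, up to a factor arbitrarily close to one and a second-order term. The constant $\sqrt2$ is optimal, and the second term cannot be removed in general. For Gaussian and Rademacher processes neither correction is needed. Nested partitions correspond to one particular Markov process. Other choices improve on every stochastic chain by an unbounded factor, and can gain a factor of order $\sqrt n$ over every bound valid for all subgaussian processes. For Rademacher processes we also prove a converse, within a factor $1.18$, for every algorithm with finitely many outputs.

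## 1 Introduction

### 1.1 Motivation

An algorithm whose output $W$ carries little information about its training set $S$ cannot overfit much [2, 3]. Asadi, Abbe and Verdú made this principle sensitive to the geometry of the hypotheses. Their result reads as follows, in the notation of Section 1.4.

**Theorem 1** ([1]). *Let $\{\mathrm{gen}(w)\}$ be a separable subgaussian process on a bounded metric space $(\mathcal W,d)$, and let $2^{1-k_1}\ge\operatorname{diam}(\mathcal W)$. Take nested finite partitions $\mathcal P_k$, $k\ge k_1$, with each cell of $\mathcal P_k$ inside a ball of radius $2^{-k}$. If $[W]_k$ is the cell containing $W$, then*

$$\mathrm{gen}(\mu,P_{W|S})\le3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S)}.\tag{1}$$

*If some hypothesis has identically zero loss, then $\mathrm{gen}^+$ obeys the same bound with $\log2$ added under each root.*

Zhou, Tian and Liu [4] replaced the partitions by a *stochastic chain*. This is a sequence of random hypotheses with $S\leftrightarrow W\leftrightarrow V_j\leftrightarrow V_{j-1}$, $\mathbb E\,\mathrm{gen}(V_0)=0$ and $\mathbb E\,\mathrm{gen}(V_j)\to\mathbb E\,\mathrm{gen}(W)$. Their mutual information bound, which contains (1), is

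$$\mathrm{gen}(\mu,P_{W|S})\le\sum_{j\ge1}\sqrt{\mathbb E\,d^2(V_j,V_{j-1})}\sqrt{2I(V_j;S)}.\tag{2}$$

Two losses remain even for the best chain.

**A. Charging every scale separately.** Each term of (2) assumes that the process varies as much as the metric permits at that scale. When several scales involve motion in the same directions, they must share this variation. Adding the terms can lose the square root of the number of scales.

**B. Using only the tails of the increments.** These bounds apply to any subgaussian process, whereas the generalization error is an average of $n$ independent terms. It can be far smaller than the worst subgaussian process with the same metric. Refining the chain cannot remove this loss.

### 1.2 This paper

We perturb the output by a reversible Markov process. The resulting bound (Theorem 2) involves how fast the process moves and how long it remembers the data. It needs no partitions and no curvature or mixing-rate assumption. For linear processes it becomes a one-term inequality with the optimal constant (Theorem 3).

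Proposition 1 identifies (1) with a special choice of perturbation. Examples 2 and 3 show that other choices remove losses A and B, and that both terms of Theorem 2 are sharp. Section 4 gives a converse for each fixed algorithm.

### 1.3 Further related literature

The closest work is [4]. Chu and Raginsky [5] allow chains of arbitrary data-dependent couplings, and further variants appear in [9, 10]. Liu [6, 7] gives a truncated rate-distortion integral. For Gaussian processes it is sharp for the worst algorithm with a given output law and mutual information, but it can be loose for a particular algorithm. Khribch and Chérief-Abdellatif [8] use orthogonality across noise levels for linear subgaussian processes, obtaining a bound in terms of the output law alone.

Lugosi and Neu [13] use relative entropy smoothed at a single noise level. Wasserstein bounds [14] apply when the loss is Lipschitz for every example. Under that stronger assumption, a transportation inequality also gives the rate in Example 3. Entropy flow methods [15] study algorithms that are themselves Markov processes, while our process appears only in the analysis.

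Several tools are borrowed. The reduction to single examples is from [11], and the supersample is from [12]. The Hilbert space step is the square function identity of Littlewood–Paley theory [16], or equivalently the $H_{-1}$ duality of [17]. Heat flow is used in a similar way for random matching in [18]. Lemma 3 adapts Stein's $L^q$ argument [16] and is related to the Markov type inequalities of [19]. The duality between Lipschitz maps and reversible chains behind Section 4 goes back to Ball [20].

### 1.4 Notation

The training set $S=(Z_1,\dots,Z_n)$ has law $\mu^{\otimes n}$. The algorithm $P_{W|S}$ outputs $W\in\mathcal W$, whose law is $\nu$. For a loss $\ell$, put

$$L_\mu(w)=\mathbb E\,\ell(w,Z_1),\qquad \mathrm{gen}(w)=L_\mu(w)-\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

We write $\mathrm{gen}(\mu,P_{W|S})=\mathbb E\,\mathrm{gen}(W)$ and $\mathrm{gen}^+(\mu,P_{W|S})=\mathbb E|\mathrm{gen}(W)|$. Spaces are standard Borel, functions are jointly measurable, and logarithms are natural. Relative entropy is denoted by $\mathrm{KL}$. A bound containing an infinite quantity is read as $+\infty$.

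## 2 Main results

**Definition 1** (Subgaussian process). A centered process $\{X_w\}$ is *subgaussian* on $(\mathcal W,d)$ if $\mathbb Ee^{\lambda(X_w-X_v)}\le e^{\lambda^2d^2(w,v)/2}$ for all $w,v$ and all real $\lambda$.

**Definition 2** (Reversible perturbation). Let $\{P_t\}_{t\ge0}$ be a semigroup of Markov kernels on $\mathcal W$, jointly measurable in $(t,w)$ and strongly continuous on $L^2(\nu)$. Suppose that each measure $\nu(dw)P_t(w,dv)$ is symmetric. Draw $W_t$ from $P_t(W,\cdot)$ using fresh randomness. We call $\{W_t\}$ a *reversible perturbation* of $W$. Its *energy* for a pseudometric $\rho$, and its *speed* for $d$, are respectively

$$\mathcal E(\rho)=\liminf_{t\downarrow0}\frac{\mathbb E\rho^2(W,W_t)}t,\qquad \liminf_{t\downarrow0}\frac1t\operatorname*{ess\,sup}_{w\sim\nu}\int d^2(w,v)P_t(w,dv).$$

On a finite set, any jump rates with $\nu(w)q(w,v)=\nu(v)q(v,w)$ define such a perturbation. Its energy is $\sum_{w,v}\nu(w)q(w,v)\rho^2(w,v)$.

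For a learning problem we measure energy by the variance pseudometric

$$\rho^2(w,v)=\mathbb E(\mathrm{gen}(w)-\mathrm{gen}(v))^2.$$

Definition 1 implies $\rho\le d$, so this energy is at most the speed.

**Theorem 2.** *Let $\{\mathrm{gen}(w)\}$ be subgaussian on a bounded metric space $(\mathcal W,d)$. Let $\{W_t\}$ be a reversible perturbation of $W$ with speed at most $D$, such that $\mathbb E|\mathrm{gen}(W_t)-\mathrm{gen}(W)|\to0$ as $t\downarrow0$. Put $\mathcal E=\mathcal E(\rho)$ and $I_t=I(W_t;S)$. For $0<\eta\le1$, let*

$$B=(1+\eta)\sqrt{2\mathcal E\int_0^\infty I_t\,dt}\;+\;105\sqrt{\frac D{\eta n}}\int_0^\infty I_t\log\Big(e+\frac n{I_t}\Big)\frac{dt}{\sqrt t}.\tag{3}$$

*(a) We have $|\mathrm{gen}(\mu,P_{W|S})|\le B$. This remains true with $I_t$ replaced by the smaller quantity $\sum_iI(W_t;Z_i)$.*

*(b) If some hypothesis has identically zero loss, then $\mathrm{gen}^+(\mu,P_{W|S})\le2B+2\operatorname{diam}(\mathcal W)$.*

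The continuity condition is automatic when $\mathcal W$ is finite. The theorem allows $I(W;S)=\infty$.

**Remark 1.** Put $a_j=(\mathcal E\,2^{-j}I_{2^{-j}})^{1/2}$ for $j\in\mathbb Z$. Suppose we apply (2) with $V_j=W_{2^{-j}}$ and steps of diffusive length $(\mathcal E2^{-j})^{1/2}$. The result is of order $\sum_ja_j$. Since $I_t$ is nonincreasing, the first term of (3) is of order $(\sum_ja_j^2)^{1/2}$.

The second term of (3) carries an extra factor $n^{-1/2}$, up to the logarithm. It can often be absorbed.

**Corollary 1.** *In the setting of Theorem 2,*

$$|\mathrm{gen}(\mu,P_{W|S})|\le C\sqrt{D\int_0^\infty I(W_t;S)\,dt}$$

*with an absolute constant $C\le1000$, provided that one of the following holds:*

*(i) $I(W;S)\le n$.*

*(ii) $\|\ell(w,\cdot)-\ell(v,\cdot)\|_\infty\le\sqrt n\,d(w,v)$ for all $w,v$, and $\mathbb E\,d^2(W,W_t)\le Dt$ for all $t$. The latter condition is automatic if $d$ is Euclidean.*

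For processes that are linear in a subgaussian vector, there is no second term. This class includes Rademacher processes and all centered Gaussian processes on finite sets.

**Theorem 3.** *Let $X_w=\langle\Phi(w),Y\rangle$, where $\Phi:\mathcal W\to\mathbb R^N$ and $\mathbb Ee^{\langle a,Y\rangle}\le e^{\|a\|^2/2}$ for all $a$. Let $W$ be a random index with $\mathbb E\|\Phi(W)\|^2<\infty$, and put $d(w,v)=\|\Phi(w)-\Phi(v)\|$. Every reversible perturbation of $W$ satisfies*

$$|\mathbb EX_W|\le\sqrt{2\,\mathcal E(d)\int_0^\infty I(W_t;Y)\,dt}.\tag{4}$$

*The constant $2$ cannot be decreased.*

After projecting $Y$ onto the span of $\Phi(\mathcal W)$, information about $Y$ is the same as information about the process.

The next result shows how partitions fit into these theorems. In the setting of Theorem 3, read $S=Y$ and $\rho=d$.

**Proposition 1.** *Take partitions as in Theorem 1, put $[W]_{k_1-1}=\mathcal W$, and let*

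$$\Sigma=\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S\mid[W]_{k-1})}.$$

*Fix $m\ge k_1$, choose a point in each cell of $\mathcal P_m$, and let $V$ be the point chosen in $[W]_m$. Then $V$ has a reversible perturbation with*

$$\int_0^\infty I(V_t;S)\,dt\le\Sigma,\qquad\mathcal E(\rho)\le8\Sigma,\qquad\mathbb E[d^2(V,V_t)\mid V]\le16\Sigma t.$$

For this choice $\sqrt{2\mathcal E\int I_t\,dt}\le4\Sigma$, which is below the right side of (1) because $4<3\sqrt2$. Letting $m\to\infty$, Theorem 3 gives (1) for linear processes with a better constant. Likewise, Corollary 1(ii) gives (1) for the supremum norm metric, up to the constant. For other subgaussian losses, Corollary 1(i) covers all levels with $I([W]_m;S)\le n$, and any finer levels can be summed as in [1].

The following examples use perturbations that do not come from partitions. Their calculations are in Appendix D.

**Example 1** (The example of [1]). Let $X_w=G_1\cos w+G_2\sin w$ on the circle, with $G_1,G_2$ independent standard normal. The algorithm returns the maximizer with probability $\epsilon$, and otherwise an independent uniform angle. Then $\mathbb EX_W=\epsilon\sqrt{\pi/2}$. With Brownian motion as the perturbation, (4) gives

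$$\mathbb EX_W\le\frac{\pi\epsilon}{\sqrt{3(1-\epsilon)}}.$$

*Table 1: Upper bounds in Example 1. The first two rows are quoted from [1] and [4].*

| $\epsilon$ | $1/20$ | $1/50$ | $1/100$ | $1/400$ |
|---|---|---|---|---|
| Partitions [1] | 1.1013 | 0.4612 | 0.2364 | 0.0610 |
| Stochastic chain [4] | 0.4951 | 0.2088 | 0.1074 | 0.0278 |
| Theorem 3 | 0.0931 | 0.0367 | 0.0183 | 0.0046 |
| $\mathbb EX_W$ | 0.0627 | 0.0251 | 0.0125 | 0.0031 |

**Example 2** (An unbounded gain over every stochastic chain). On the circle, put $e_k(w)=(\cos2^kw,\sin2^kw)$ for $0\le k<m$. Let the $Y_k$ be independent and uniform on $\{-1,1\}^2$, and let

$$X_w=\sum_k2^{-k}\langle e_k(w),Y_k\rangle.$$

Fix $0<\theta\le2^{-m-2}$. Given $Y$, draw $W$ with density $1+\theta\sum_k2^k\langle e_k(w),Y_k\rangle$ relative to the uniform law. Then $\mathbb EX_W=\theta m$, and Brownian motion in (4) gives the bound

$$\frac{\theta m}{\sqrt{1-2^{m+1}\theta}}.$$

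In contrast, **every** stochastic chain makes the right side of (2) at least $\theta m^{3/2}/30$. The integral in [6, Theorem 2] is also at least a constant times $\theta m^{3/2}$.

Letting $\theta\to0$ shows that the leading constants of Theorems 2 and 3 are optimal.

**Example 3** (A polynomial gain over all increment-based bounds). Let $\mathcal W=\{0,1\}^N$ and $d(w,v)=\|w-v\|_1/(N\sqrt n)$. Suppose that $W$ is uniformly distributed and is a function of $S$. For $N\le n$, every loss satisfying the subgaussian assumption has

$$|\mathrm{gen}(\mu,P_{W|S})|=O(n^{-1/2})$$

by Corollary 1.

However, there is a subgaussian process on $(\mathcal W,d)$, measurable with respect to $S$, for which

$$\mathbb EX_W\ge\tfrac1{16}(1-e^{-N/8})\sqrt{N/n}.$$

Hence any bound that is computed from $d$ and $P_{S,W}$, and is valid for all subgaussian processes, is at least this large. This covers (1) and the chains of [4, Theorem 3] leading from a data-independent point to $W$. Up to a constant, it also covers all choices of couplings in [5, Theorem 5]. For $N=n$, none of these bounds tends to zero.

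For $N\ge n$, there is a learning problem in this setting whose generalization error is of order $\sqrt N/n$. The two terms of (3) are then $O(n^{-1/2})$ and $O(\sqrt N/n)$. So the second term cannot be removed, and its order is attained.

**Remark 2.** The proofs do not use nonnegativity of the loss, so Theorem 2 with $n=1$ applies to an arbitrary subgaussian process. When the information far exceeds $n$, the second term may dominate. We do not claim a gain over (1) for every process in that regime.

## 3 Proof outline

We first prove (4), which contains the main idea. Assume its right side is finite. Write $P_t=e^{-tA}$ on $L^2(\nu;\mathbb R^N)$, where $A$ is nonnegative and self-adjoint.

Put $y(w)=\mathbb E[Y\mid W=w]$, so that $\mathbb EX_W=\langle\Phi,y\rangle$. Reversibility gives $\mathbb E[Y\mid W_t]=(P_ty)(W_t)$. Hence $\|P_ty\|^2\le2I(W_t;Y)$ by Lemma 1 of the appendix. In particular, $P_ty\to0$ as $t\to\infty$. Differentiating $\langle\Phi,P_{2t}y\rangle$ in $t$ gives

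$$\langle\Phi,y\rangle=\int_0^\infty\langle2AP_t\Phi,P_ty\rangle\,dt.$$

This identity takes the place of the chaining sum. Its pieces share a single energy, since the spectral formula (6) of the appendix gives $\int_0^\infty\|2AP_t\Phi\|^2dt=\mathcal E(d)$. By Cauchy–Schwarz,

$$|\mathbb EX_W|^2\le\mathcal E(d)\int_0^\infty\|P_ty\|^2\,dt,\tag{5}$$

which proves (4).

For Theorem 2, the corresponding pieces of the loss still have variances that integrate to the energy. They need not be subgaussian at the scale of those variances. We replace the derivative $AP_t$ by a difference over $[t,(1+\eta)t]$ and show that this piece has exponential tails at scale $\sqrt{D/(\eta t)}$ (Lemma 3). A single example carries on average at most $I_t/n$ nats about $W_t$. A Bernstein-type change of measure (Lemma 2) then produces the two terms of (3). The full proof is in Appendix C.

## 4 Additional result: a converse for every algorithm

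Following [12], draw $2n$ independent examples $Z_i^{\pm}$ and independent uniform signs $U=(U_1,\dots,U_n)$, and train on $(Z_i^{U_i})_i$. Then

$$\mathrm{gen}(\mu,P_{W|S})=\mathbb E\langle\Phi(W),U\rangle,\qquad\Phi_i(w)=\frac{\ell(w,Z_i^-)-\ell(w,Z_i^+)}n.$$

Conditionally on the $2n$ examples, Theorem 3 applies without any subgaussian assumption on the loss. Its individual-sample form is nearly the best bound that can be derived from the algorithm and upper bounds on the distances between loss vectors.

**Theorem 4.** *Let $(\mathcal W,d)$ be a finite metric space and let $U$ be uniform on $\{-1,1\}^n$. Let $W$ have full support and any joint law with $U$. Let $\mathsf M$ be the maximum of $\mathbb E\langle\Phi(W),U\rangle$ over all $1$-Lipschitz maps $\Phi:(\mathcal W,d)\to\mathbb R^n$. Then*

$$\mathsf M\le\inf\sqrt{2\,\mathcal E(d)\int_0^\infty\sum_{i=1}^nI(W_t;U_i)\,dt}\le\sqrt{2\log2}\;\mathsf M,$$

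*where the infimum is over reversible perturbations of $W$.*

The proof is in Appendix C. The factor $\sqrt{2\log2}$ is less than $1.18$.

## 5 Conclusion

Chaining along a reversible Markov process replaces the sum over scales by one energy multiplied by one information integral. Nested partitions give a special case, and other processes give unbounded improvements. The leading constant is optimal. In the supersample setting, the best perturbation is within a factor $1.18$ of the worst loss for every algorithm with finitely many outputs. We have not optimized the constant in the second term of (3).

## References

[1] A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[2] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219.

[3] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

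[4] R. Zhou, C. Tian and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192.

[5] Y. Chu and M. Raginsky. A unified framework for information-theoretic generalization bounds. *NeurIPS*, 2023.

[6] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[7] J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

[8] E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.

[9] E. Clerico, A. Shidani, G. Deligiannidis and A. Doucet. Chained generalisation bounds. *COLT*, 2022.

[10] H. Hafez-Kolahi, Z. Golgooni, S. Kasaei and M. Soleymani. Conditioning and processing: Techniques to improve information-theoretic generalization bounds. *NeurIPS*, 2020.

[11] Y. Bu, S. Zou and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

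[12] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[13] G. Lugosi and G. Neu. Generalization bounds via convex analysis. *COLT*, 2022.

[14] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben and M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021.

[15] B. Dupuis, M. Haddouche, G. Deligiannidis and U. Simsekli. Generalization bounds for Markov algorithms through entropy flow computations. arXiv:2502.07584.

[16] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[17] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

[18] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 2019.

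[19] A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[20] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

---

# Appendix

Section A collects the spectral formula and two change of measure inequalities. Section B proves the tail estimate for the smoothed loss. Section C proves the remaining statements of Sections 2 and 4, and Section D treats the examples.

## A Preliminaries

Let $H$ be a separable Hilbert space. A reversible perturbation acts on $L^2(\nu;H)$ as $P_t=e^{-tA}$, with $A$ nonnegative and self-adjoint. Let $\Lambda_f$ be the spectral measure of $f$, and put $\rho_f(w,v)=\|f(w)-f(v)\|_H$. By monotone convergence, as $t\downarrow0$,

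$$\frac{\mathbb E\rho_f^2(W,W_t)}t=2\int\frac{1-e^{-t\lambda}}t\,\Lambda_f(d\lambda)\ \uparrow\ 2\int\lambda\,\Lambda_f(d\lambda)=\mathcal E(\rho_f).\tag{6}$$

We use the Donsker–Varadhan inequality

$$\mathbb E_Pu\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^u.\tag{7}$$

The following consequences are standard [2, 3, 8].

**Lemma 1.** *(a) If $\mathbb E_Qe^{\lambda u}\le e^{\lambda^2s^2/2}$ for all $\lambda$, then $|\mathbb E_Pu|\le s\sqrt{2\mathrm{KL}(P\|Q)}$.*

*(b) For $Y$ as in Theorem 3 and any $V$, we have $\mathbb E\|\mathbb E[Y\mid V]\|^2\le2I(V;Y)$.*

*Proof.* For (a), apply (7) to $\lambda u$ and optimize over $\lambda$. For (b), apply it to $\langle a(V),Y\rangle-\|a(V)\|^2/2$ with $a(V)=\mathbb E[Y\mid V]$, comparing the joint law with the product law. ∎

Put $\omega(x)=x\log(e+1/x)$ and $\omega(0)=0$. This function is increasing and satisfies $\omega(2x)\le2\omega(x)$.

**Lemma 2.** *Suppose that $\mathbb E_Qu=0$, $\mathbb E_Qu^2\le v$, $\mathbb E_Qe^{|u|/b}\le2$ and $\mathrm{KL}(P\|Q)\le\kappa$. Then*

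$$|\mathbb E_Pu|\le\sqrt{2v\kappa}+6b\,\omega(\kappa).$$

*Proof.* We may assume $0<\kappa<\infty$. Let $M=b\log(e+1/\kappa)$, let $u'$ be $u$ clipped to $[-M,M]$, and let $r=|u-u'|$.

The variable $u'-\mathbb E_Qu'$ is bounded by $2M$ and has variance at most $v$. By Bernstein's inequality [21, Chapter 2], its log-moment generating function is at most $v\lambda^2/(2(1-2M\lambda/3))$ for $0<\lambda<3/(2M)$. Applying (7) and optimizing gives

$$\mathbb E_Pu'-\mathbb E_Qu'\le\sqrt{2v\kappa}+\tfrac23M\kappa.$$

Also, $\mathbb E_Qe^{r/b}\le1+2e^{-M/b}\le1+2\kappa$. Thus $\mathbb E_Qr\le2b\kappa$ by Jensen's inequality, and $\mathbb E_Pr\le3b\kappa$ by (7). Add the three estimates and use $\kappa\le\omega(\kappa)$. The same argument applies to $-u$. ∎

## B Tails of the smoothed loss

We work under the assumptions of Theorem 2. We may assume $0<D<\infty$, since the case $D=0$ follows by a limit. Fix $w_0\in\mathcal W$, chosen in part (b) to have zero loss. Define

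$$g(w,z)=n^{-1/2}\big(L_\mu(w)-\ell(w,z)-L_\mu(w_0)+\ell(w_0,z)\big).$$

Then $\mathrm{gen}(w)-\mathrm{gen}(w_0)=n^{-1/2}\sum_ig(w,Z_i)$. Taking $n$th roots of moment generating functions shows that $\{g(w,Z_1)\}$ is subgaussian on $(\mathcal W,d)$. Its variance pseudometric is $\rho$, and $g(w_0,\cdot)=0$.

Let $Q=\nu\otimes\mu$. Norms and inner products below refer to $Q$, and $P_t$ acts on the first variable. Since $\mathcal W$ is bounded, $g\in L^p(Q)$ for every finite $p$.

**Lemma 3.** *For every $s>0$,*

$$\mathbb E_Q\exp\Big(\frac{|g-P_sg|}{7\sqrt{Ds}}\Big)\le2.$$

*Proof.* We first treat a bounded generator. Fix $h>0$, and put

$$D_h=h^{-1}\operatorname*{ess\,sup}_w\int d^2(w,v)P_h(w,dv),\qquad A_h=\frac{\mathrm{Id}-P_h}h,\qquad K_r=e^{-rA_h}.$$

Each $K_r$ is a symmetric Markov operator. Write $\nabla f=f(w,z)-f(v,z)$ and $\gamma=h^{-1}\nu(dw)P_h(w,dv)\mu(dz)$. Then

$$\langle f,A_hf'\rangle=\tfrac12\int\nabla f\,\nabla f'\,d\gamma.$$

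Fix an integer $p\ge2$ and let $q=p/(p-1)$. A centered subgaussian variable with variance proxy $1$ has $p$th absolute moment at most $2(p/e)^{p/2}$. This follows from $|x|^p\le(p/(e\lambda))^pe^{\lambda|x|}$ with $\lambda=\sqrt p$.

Let $\Gamma(w,z)=h^{-1}\int(\nabla g)^2P_h(w,dv)$. Minkowski's inequality in $L^{p/2}(\mu)$, applied for each $w$, yields

$$\|\Gamma\|_{p/2}\le2^{2/p}pD_h/e.\tag{8}$$

Let $f$ lie between two positive constants. Put $f_r=K_rf$ and $f_r^*=\max\{f_r(w,z),f_r(v,z)\}$. Since $1<q\le2$, the mean value theorem gives

$$-\frac d{dr}\|f_r\|_q^q=\frac q2\int\nabla f_r\,\nabla(f_r^{q-1})\,d\gamma\ge\frac{q-1}2\int(\nabla f_r)^2(f_r^*)^{q-2}\,d\gamma.$$

Next, bound $(f_r^*)^{2-q}$ by the sum of the two endpoint values. Symmetry of $\gamma$, Hölder's inequality and $\|f_r\|_q\le\|f\|_q$ give

$$\frac12\int(\nabla g)^2(f_r^*)^{2-q}\,d\gamma\le\int\Gamma f_r^{2-q}\,dQ\le\|\Gamma\|_{p/2}\|f\|_q^{2-q}.$$

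Combine the last two displays by Cauchy–Schwarz for $d\gamma\,dr$, using $1/(q-1)\le p$:

$$|\langle g-K_sg,f\rangle|=\Big|\int_0^s\frac12\int\nabla g\,\nabla f_r\,d\gamma\,dr\Big|\le\sqrt{sp\|\Gamma\|_{p/2}}\;\|f\|_q.$$

Such functions $f$ are dense in the positive cone of $L^q$. The positive and negative parts of $g-K_sg$ therefore each have $L^p$ norm at most $\sqrt{sp\|\Gamma\|_{p/2}}$. By (8) and $p^p\le e^pp!$,

$$\mathbb E_Q|g-K_sg|^p\le4\,p!\,(eD_hs)^{p/2}.$$

Now let $h\downarrow0$ along a sequence with $\lim D_h\le D$. The spectral theorem gives $K_sg\to P_sg$ in $L^2$. By Fatou's lemma along a subsequence,

$$\mathbb E_Q|g-P_sg|^p\le4\,p!\,(eDs)^{p/2}\qquad(p\ge2).$$

Expand the exponential, bounding the first moment by the root of the second. With $x=\sqrt e/7$, the expectation in the lemma is at most $1+\sqrt8\,x+4x^2/(1-x)<2$. ∎

## C Chaining along a semigroup

**Proof of Theorem 2.** Assume $B<\infty$. Since $I_t$ is nonincreasing, it is finite for $t>0$ and tends to zero at infinity.

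*The pieces of the loss.* Let $c=1/\log(1+\eta/2)$. The inequality $\log(1+x)\ge2x/(2+x)$ gives $c\eta\le2+\eta/2$. Define

$$u_t=\frac ct\big(P_tg-P_{(1+\eta)t}g\big)=\frac ctP_t(g-P_{\eta t}g).$$

Each $u_t(w,\cdot)$ has $\mu$-mean zero. Using $1-e^{-x}\le x$ and (6),

$$\int_0^\infty\|u_t\|_2^2\,dt\le(c\eta)^2\int_0^\infty\!\!\int\lambda^2e^{-2t\lambda}\,\Lambda_g(d\lambda)\,dt=\frac{(c\eta)^2}4\mathcal E\le(1+\eta)^2\mathcal E.\tag{9}$$

Lemma 3, Jensen's inequality for $P_t$, and $c\eta\le5/2$ give

$$\mathbb E_Qe^{|u_t|/b_t}\le2,\qquad b_t=17.5\sqrt{D/(\eta t)}.\tag{10}$$

*One scale.* Let $\sigma\in\{-1,1\}$ be a function of $(W,S)$, and put

$$F(s)=n^{-1/2}\sum_i\mathbb E[\sigma g(W_s,Z_i)].$$

By hypothesis, $F(s)\to F(0)$ as $s\downarrow0$.

Let $J_t$ be any finite upper bound on $\sum_iI(\sigma,W_t;Z_i)$. By independence of the examples, this sum is at most $I(\sigma,W_t;S)$. Let $R_t$ be the average over $i$ of the laws of $((\sigma,W_t),Z_i)$, and let $R_t'=P_{(\sigma,W_t)}\otimes\mu$. Convexity gives $\mathrm{KL}(R_t\|R_t')\le J_t/n$. Thus $g$ is $R_t$-integrable, and Lemma 1(a) gives

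$$|F(t)|\le\operatorname{diam}(\mathcal W)\sqrt{2J_t}.\tag{11}$$

The semigroup property gives

$$\sqrt n\,\mathbb E_{R_t}[\sigma u_t]=\frac ct\big(F(2t)-F((2+\eta)t)\big).$$

Under $R_t'$, the variable $\sigma u_t$ is centered, and its absolute value has the law of $|u_t|$ under $Q$. Lemma 2 and (10) therefore yield

$$\frac ct\big|F(2t)-F((2+\eta)t)\big|\le\|u_t\|_2\sqrt{2J_t}+6b_t\sqrt n\,\omega(J_t/n).\tag{12}$$

When $J_t=I_t$, the integral of the right side over $(0,\infty)$ is at most $B$, by (9) and Cauchy–Schwarz.

*Telescoping.* Let $\bar F(a)=c\int_{2a}^{(2+\eta)a}F(s)\,ds/s$, which is a weighted average of $F$. A change of variables gives, for $0<a<\tau$,

$$\bar F(a)-\bar F(\tau)=\int_a^\tau\frac ct\big(F(2t)-F((2+\eta)t)\big)\,dt.\tag{13}$$

Moreover, $\bar F(a)\to F(0)$ as $a\downarrow0$.

For (a), take $\sigma=1$, so that $F(0)=\mathrm{gen}(\mu,P_{W|S})$, and take $J_t=I_t$. By (11), $\bar F(\tau)\to0$ as $\tau\to\infty$. Now (12) and (13) give $|F(0)|\le B$. The same argument works with the nonincreasing function $\sum_iI(W_t;Z_i)$ in place of $I_t$.

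For (b), let $\sigma$ be the sign of $\mathrm{gen}(W)$, with $\sigma=1$ at zero. Then $F(0)=\mathrm{gen}^+(\mu,P_{W|S})$ and $I(\sigma,W_t;S)\le I_t+\log2$. Put $\tau=\inf\{t>0:I_t\le\log2\}$.

For $t>\tau$, (11) gives $|F(t)|\le2\operatorname{diam}(\mathcal W)$. This settles the case $\tau=0$. For $t<\tau$ we may take $J_t=2I_t$, which at most doubles the right side of (12). Hence (13) gives $F(0)\le2B+2\operatorname{diam}(\mathcal W)$. ∎

**Proof of Corollary 1.** Let $a=n^{-1}\int_0^\infty I_t\,dt$. We may assume $0<a<\infty$. Monotonicity gives $I_t/n\le a/t$.

In case (i) we also have $I_t/n\le1$. Using $\log(e+s)\le\log(e+1)+\log s$ for $s\ge1$,

$$\int_0^\infty\omega(I_t/n)\frac{dt}{\sqrt t}\le\sqrt a\Big(2\omega(1)+\int_1^\infty\frac{\log(e+s)}{s^{3/2}}\,ds\Big)\le\big(4\log(e+1)+4\big)\sqrt a.$$

With $\eta=1$ and $\mathcal E\le D$, this gives $B\le975\sqrt{Dna}$.

In case (ii), $|\mathrm{gen}(w)-\mathrm{gen}(v)|\le2\sqrt n\,d(w,v)$. Replacing $W$ by $W_a$ therefore changes the expected error by at most $2\sqrt{Dna}$. The output $W_a$ has law $\nu$ and satisfies $I(W_a;S)\le n$. The same Lipschitz estimate verifies the continuity condition for $W_a$. Apply case (i) to this output with the same semigroup, using $I_{a+t}\le I_t$.

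Finally, if $d$ is Euclidean, (6) gives $\mathbb E\,d^2(W,W_t)\le t\,\mathcal E(d)\le Dt$. ∎

**Proof of Proposition 1.** For $k_1\le k\le m$, put $\delta_k=I([W]_k;S\mid[W]_{k-1})$ and $r_k=2^k\sqrt{\delta_k}$. Take independent Poisson clocks of rates $r_k$. When clock $k$ rings, resample the current point from the law of $V$ conditioned on its cell at level $k-1$. This process is reversible.

Let $N_t$ be the smallest index whose clock has rung by time $t$, with $N_t=m+1$ if none has. It is independent of $(V,S)$. Given $N_t=k$, the point $V_t$ is a fresh sample from the cell $[V]_{k-1}$. By the chain rule,

$$I(V_t;S)\le I(V_t;S\mid N_t)\le\sum_k\delta_k\,\mathbb P(N_t>k)\le\sum_k\delta_ke^{-r_kt}.$$

The integral of the right side is at most $\Sigma$.

Given $N_t=k\le m$ and their common cell, $V$ and $V_t$ are independent and identically distributed in a ball of radius $2^{1-k}$. Thus $d^2(V,V_t)\le16\cdot4^{-k}$. Since $\rho\le d$ is a Hilbert space distance, the conditional mean of $\rho^2(V,V_t)$ is twice a variance, and is at most $8\cdot4^{-k}$.

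The remaining claims follow from $\mathbb P(N_t=k)\le r_kt$ and $\sum_kr_k4^{-k}\le\Sigma$. ∎

**Proof of Theorem 4.** Let $y(w)=\mathbb E[U\mid W=w]$. The relative entropy of a sign with mean $a$ from a uniform sign is $\sum_{j\ge1}a^{2j}/(2j(2j-1))$. This lies between $a^2/2$ and $a^2\log2$. Therefore

$$\tfrac12\|P_ty\|^2\le\sum_iI(W_t;U_i)\le(\log2)\|P_ty\|^2.\tag{14}$$

The first inequality of the theorem follows from (5) and (14).

For the second, let $\Phi$ attain $\mathsf M$. A maximizer exists because adding a constant to $\Phi$ does not change the objective. The constraints $\|\Phi(w)-\Phi(v)\|^2\le d^2(w,v)$, for $w\ne v$, are convex and hold strictly at $\Phi=0$. The Karush–Kuhn–Tucker conditions thus give numbers $c_{wv}=c_{vw}\ge0$, vanishing unless the constraint is tight, such that

$$\nu(w)y(w)=\sum_vc_{wv}\big(\Phi(w)-\Phi(v)\big).$$

Use the reversible jump rates $c_{wv}/\nu(w)$. Then $y=A\Phi$ and $\mathsf M=\langle\Phi,A\Phi\rangle$. Since only tight pairs have positive rates, $\mathcal E(d)=2\mathsf M$. Also,

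$$\int_0^\infty\|P_ty\|^2\,dt=\tfrac12\langle\Phi,A\Phi\rangle=\mathsf M/2.$$

By (14), the expression under the root in the theorem is at most $2(\log2)\mathsf M^2$. ∎

## D The examples

If a density $f=dP/dQ$ is at least $a\in(0,1]$, Taylor's formula for $x\log x$ gives

$$\mathrm{KL}(P\|Q)\le\frac{\mathbb E_Q(f-1)^2}{2a}.\tag{15}$$

In Examples 1 and 2 the output is uniform on the circle, and we add Brownian motion of variance $t$.

**Example 1.** Here $\mathcal E(d)=1$. If $w^*$ is the maximizer, the conditional density of $W_t$ is

$$1+2\epsilon\sum_{j\ge1}e^{-j^2t/2}\cos j(w-w^*).$$

It is at least $1-\epsilon$, because the heat kernel is nonnegative. By (15), $I_t\le\epsilon^2(1-\epsilon)^{-1}\sum_je^{-j^2t}$. Hence $\int I_t\,dt\le\pi^2\epsilon^2/(6(1-\epsilon))$, and (4) gives the stated bound.

**Example 2: the upper bound.** We have $\mathbb E[Y_k\mid W]=\theta2^ke_k(W)$, so $\mathbb EX_W=\theta m$. The map $\Phi=(2^{-k}e_k)_k$ satisfies $\|\Phi'\|^2=m$, so the energy and the speed both equal $m$.

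The conditional density of $W_t$ is $1+\theta\sum_k2^ke^{-4^kt/2}\langle e_k(w),Y_k\rangle$. It is at least $1-2^{m+1}\theta$. By (15),

$$I_t\le\frac{\theta^2\sum_k4^ke^{-4^kt}}{2(1-2^{m+1}\theta)},\qquad\int_0^\infty I_t\,dt\le\frac{\theta^2m}{2(1-2^{m+1}\theta)}.$$

This gives the stated bound, and letting $\theta\to0$ proves the optimality claim of Theorem 3.

The example is also a learning problem with $n=1$, $Z_1=Y$ and loss $3-X_w$. For fixed $m$ and $\eta$, the second term of (3) is $O(\theta^2\log(1/\theta))=o(\theta)$. So the factor $\sqrt2$ in (3) cannot be decreased, whatever constant multiplies the second term.

**Example 2: the lower bound for chains.** Let $V$ be a random angle with $Y\leftrightarrow W\leftrightarrow V$. Put

$$r(V)^2=\mathbb E\,d^2(W,V),\qquad c_k=\mathbb E\langle e_k(W),e_k(V)\rangle.$$

Then $\mathbb E\langle Y_k,e_k(V)\rangle=\theta2^kc_k$. It follows that $\mathbb EX_V=\theta\sum_kc_k$, and Lemma 1(b) gives $\sqrt{2I(V;Y)}\ge\theta2^kc_k$.

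Since $|\sin2x|\le2|\sin x|$, the quantity $2^{-k}\|e_k(w)-e_k(v)\|$ is nonincreasing in $k$. Therefore

$$(k+1)4^{-k}(2-2c_k)\le r(V)^2.$$

Put $s_k=2^{-k}\sqrt{k+1}$, and note that $s_{k+1}\le\frac34s_k$. For $k<m$, the condition $r(V)\le s_k$ forces $c_k\ge1/2$. Thus $\sqrt{2I(V;Y)}\ge\alpha(r(V))$, where

$$\alpha(r)=\max\{\theta2^{k-1}:0\le k<m,\ r\le s_k\},\qquad\max\emptyset=0.$$

Let $k_*=\lfloor2m/3\rfloor$. If $r(V)\le s_{k_*}$, then

$$\mathbb EX_V\ge\theta\Big(\frac{k_*+1}2-(m-k_*-1)\Big)\ge\frac\theta2.$$

A stochastic chain therefore starts with $r(V_0)>s_{k_*}$. Its convergence condition forces every $c_k$ to tend to $1$, so $r(V_j)\to0$.

By the triangle inequality, the $j$th term of (2) is at least $(r(V_{j-1})-r(V_j))_+\,\alpha(r(V_j))$. As $\alpha$ is nonincreasing, the sum is at least

$$\int_0^{s_{k_*}}\alpha(r)\,dr\ge\sum_{k=k_*}^{m-1}\theta2^{k-1}\frac{s_k}4\ge\frac\theta8\cdot\frac m3\sqrt{\frac{2m}3}\ge\frac{\theta m^{3/2}}{30}.$$

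The integrand of [6, Theorem 2] at radius $r$ is the root of the smaller of $I(W;Y)$ and an infimum of $I(V;W)$ over certain $V$ with $r(V)\le r$. By data processing, it is at least $\alpha(r)/\sqrt2$. Its upper limit of integration is the least value of $r(V)$ over constant $V$, which exceeds $s_{k_*}$. The same lower bound therefore applies, divided by $\sqrt2$.

**Example 3.** Resample each bit independently at rate $1$. The speed is $D=1/(2Nn)$. Conditioning on the set of resampled bits gives $I_t\le I(W_t;W)\le Ne^{-t}\log2$. Thus $D\int I_t\,dt\le(\log2)/(2n)$, and Corollary 1(i) applies when $N\le n$.

For the lower bounds, put $\varphi(w,x)=(1/4-\|w-x\|_1/N)_+$, and let $\xi$ be uniform on the cube. Hoeffding's inequality gives $\mathbb P(\varphi(w,\xi)\ne0)\le e^{-L}$, where $L=N/8$. Hence $\beta=\mathbb E\varphi(w,\xi)$, which does not depend on $w$, is at most $e^{-L}/4$.

The difference $\Delta=\varphi(w,\xi)-\varphi(v,\xi)$ is symmetric, because translation by $w\oplus v$ exchanges its two terms. It is bounded by $\delta=\|w-v\|_1/N$ and is nonzero with probability at most $2e^{-L}$. Using $e^{-L}\le j!/L^j$ and $\binom{2j}j\ge2$,

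$$\mathbb Ee^{\lambda\Delta}\le1+\sum_{j\ge1}\frac{2e^{-L}(\lambda\delta)^{2j}}{(2j)!}\le e^{\lambda^2\delta^2/L}.\tag{16}$$

It follows that $X_w=\frac14\sqrt{N/n}\,(\varphi(w,W)-\beta)$ is subgaussian on $(\mathcal W,d)$. It is a function of $S$, and $X_W\ge\frac1{16}(1-e^{-N/8})\sqrt{N/n}$.

Finally, let $N\ge n$. Take $\mu$ uniform on the cube, $W=Z_1$, and

$$\ell(w,z)=\frac{\sqrt N}4\Big(\frac14-\varphi(w,z)\Big).$$

By (16) and independence, $\{\mathrm{gen}(w)\}$ is subgaussian on $(\mathcal W,d)$. Only the first example contributes to the expected error, so

$$\mathrm{gen}(\mu,P_{W|S})=\frac{\sqrt N}{4n}\Big(\frac14-\beta\Big).$$

For fixed $\eta$, the first term of (3) is $O(n^{-1/2})$. The second is at most a constant times

$$\frac1{n\sqrt N}\int_0^\infty Ne^{-t}\log(e+e^t)\frac{dt}{\sqrt t}=O\Big(\frac{\sqrt N}n\Big).$$

As $N/n\to\infty$, the first term becomes negligible compared with the generalization error, and the second has the same order as that error.
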